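\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\Ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\fD}{\mathbf{D}}
\newcommand{\DD}{\mathfrak{D}}
\newcommand{\Dadv}{\DD^{\mathrm{adv}}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\prwd}{p^{\mathrm{rwd}}}
\newcommand{\pbest}{p^{\mathrm{best}}}
\newcommand{\gss}{g^{\mathrm{ss}}}
\newcommand{\opton}{\mathrm{Opt}_{\mathrm{online}}}
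\newcommand{\optoff}{\mathrm{Opt}_{\mathrm{offline}}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Switch}{\mathsf{Switch}}
\newcommand{\eps}{\varepsilon}

\title{Repeated Optimal Stopping under Semi-Bandit Feedback:\\
Exact Per-Round Guarantees with Near-Optimal Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the repeated prophet inequality problem, a decision maker faces the same $n$ unknown distributions on $[0,1]$ in each of $T$ rounds. We ask whether it can learn the optimal stopping rule while keeping the optimal competitive ratio $1/2$ in every round, when it sees nothing after it stops. Harada, Kawase, and Sumita obtained a per-round guarantee that needs full feedback and holds only with high probability. They also showed that, for general baselines, neither restriction can be removed.

We remove both restrictions for the single-sample baseline. Under semi-bandit feedback, our algorithm earns at least as much as this baseline in expectation, on every instance and in every round after the first. It is therefore $1/2$-competitive in each such round, with no error term, and its regret is $O(\sqrt T\log^2(nT))$. The result is a reduction: the guarantee can be added to any learner at the cost of a universal constant factor in its regret bound. The reduction works for every known distribution of the arrival order, and also for the best-choice problem with ratio $1/4$. Its main ingredient is a price markdown that, on every instance, improves the single-sample algorithm by at least $1/210$ times the squared expected maximum.

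We also determine the cost of the high-probability guarantee under semi-bandit feedback. For baselines that see the whole sequence with probability $r$, the optimal regret is $\tilde\Theta(\min\{T,\sqrt{T/r}\})$. The earlier impossibility result is the case $r=0$.
\end{abstract}

\section{Introduction}

Consider a seller who has one item to sell each day and receives a sequence of offers from the same unknown market. Once the item is sold, the remaining offers of the day go unseen. The seller would like to learn the best stopping rule over time. It would also like the protection that competitive analysis gives on each single day.

Either goal can be met alone. After one day of observation, asking for the highest offer seen earns half of the expected maximum~\cite{RWW}. This ratio is optimal even for known distributions~\cite{KS}, but the rule has linear regret. Conversely, a learning algorithm can achieve regret $\tilde O(\sqrt T)$~\cite{Wang}. Its error is additive, however, and an additive error gives no competitive ratio when the valuable offers are rare.

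Harada, Kawase, and Sumita~\cite{HKS} asked when the two goals are compatible. Their algorithm matches a given baseline with high probability in each round, provided that all offers are revealed at the end of the day. They also constructed a baseline for which semi-bandit feedback, or a guarantee without failure probability, forces nearly linear regret. From this they concluded that full feedback with a high-probability guarantee is the only viable setting.

We show that the conclusion changes for the baseline that motivates the problem. The single-sample algorithm can be matched exactly, in every round, under semi-bandit feedback, and this costs only a constant factor in regret. In particular, one algorithm has the optimal competitive ratio from the second round on and optimal regret up to logarithmic factors.

The difficulty is that the ratio $1/2$ leaves no room for error. Let $X_1\equiv x\in(0,1)$ and $X_2\sim\Ber(\eps)$. The single-sample algorithm earns exactly half of the expected maximum for all $x$ and $\eps$. Any test for leaving this algorithm sometimes errs, and the loss must be recovered within the same round. This is required even when $x$ and $\eps$ are far below $1/T$, so that the data say almost nothing about the instance. We recover the loss through a change of threshold that is profitable on every instance and requires no estimation.

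\subsection{Settings}

We use the model of~\cite{HKS}. An instance $\fD=(D_1,\dots,D_n;\Pi)$ consists of unknown distributions $D_j$ on $[0,1]$ and a distribution $\Pi$ on the permutations of $[n]$. In each round, the values $Y_j\sim D_j$ and the order $\pi\sim\Pi$ are drawn afresh and independently. At step $i$, the algorithm sees $\pi(i)$ and $X_i=Y_{\pi(i)}$, and it either stops or continues. Stopping at step $i$ on the sequence $\bx$ gives a profit $p(\bx,i)\in[0,1]$, where $p$ is known and $i=n+1$ means that nothing is accepted. The two main examples are
\[
\prwd(\bx,i)=x_i\qquad\text{and}\qquad \pbest(\bx,i)=\Ind{x_i=\textstyle\max_jx_j},
\]
both of which are $0$ for $i=n+1$.

We assume that $\Pi$ is known, and $\DD$ denotes a family of instances with this $\Pi$. This includes the adversarial order model $\Dadv$, in which the order is fixed, as well as the random order and i.i.d.\ models. Unless stated otherwise, the feedback is \emph{semi-bandit}: nothing after the stopping step is revealed. Under \emph{full feedback}, the whole round is revealed at its end.

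\subsection{Competitive Ratio and Regret}

A \emph{policy} $h$ is a randomized online algorithm for one round, and $h(\fD)$ is its expected profit. We write
\[
V=\opton(\fD)=\sup_h h(\fD),\qquad M=\optoff(\fD)=\E\Big[\max_{i\in[n+1]}p(\mathbf X,i)\Big],
\]
so that $V\le M\le1$. A repeated algorithm chooses the policy $h_t$ for round $t$ from its past observations and coin flips. Thus $h_t(\fD)$ is a random variable. As in~\cite{HKS}, the \emph{competitive ratio in round $t$} is $\E[h_t(\fD)]/M$, and the \emph{regret} is $\sum_{t\le T}(V-\E[h_t(\fD)])$.

Let $g$ be a baseline policy, possibly computed from a sample. We consider two per-round guarantees:
\begin{align}
\E[h_t(\fD)]&\ge\E[g(\fD)],\tag{E}\label{eq:E}\\
\Pr[h_t(\fD)\ge g(\fD)]&\ge1-O(1/t).\tag{P}\label{eq:P}
\end{align}
Guarantee~\eqref{eq:P} is the one studied in~\cite{HKS}. It transfers the competitive ratio of $g$ up to an error $O(1/t)$, whereas~\eqref{eq:E} transfers it exactly.

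A round is \emph{complete} if all $n$ values are observed. The \emph{coverage} of a policy is the probability that a round played with it is complete. A \emph{scan} is the policy that rejects everything.

\subsection{Related Work}

The single-sample algorithm has ratio $1/2$ for $\prwd$ by Rubinstein, Wang, and Weinberg~\cite{RWW}, and ratio $1/4$ for $\pbest$ by Nuti and Vondr\'ak~\cite{NV}. For known distributions on $[0,1]$, Hill~\cite{Hill} sharpened the prophet inequality to $M\le2V-V^2$. Our markdown rule obtains a gain of the same quadratic order without knowing the distributions. Randomly perturbing a sampled price was used earlier, for revenue maximization, by Fu et al.~\cite{FILS}.

For the repeated prophet inequality, Gatmiry et al.~\cite{GKSW} proved an upper bound of $\tilde O(n^3\sqrt T)$ on the regret under bandit feedback and a lower bound of $\Omega(\sqrt T)$. The lower bound also holds for i.i.d.\ values under full feedback~\cite{HKS}. Jin et al.~\cite{JKMS} showed that the sample complexity does not depend on $n$. Under semi-bandit feedback, the regret was reduced to $\tilde O(n\sqrt T)$~\cite{AGN}, to $\tilde O(\sqrt{nT})$~\cite{Liu}, and then to $O(\sqrt T\log^2(nT))$ by Wang~\cite{Wang}. For the best-choice problem, a second paper of Harada, Kawase, and Sumita~\cite{HKS2} gives $\tilde O(\sqrt{nT})$. These regret bounds come with no per-round competitive ratio.

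The closest work is~\cite{HKS}, from which we take the question and the idea of testing a learned policy against the baseline. For the prophet inequality, it obtains~\eqref{eq:P} with regret $O(\sqrt T\log T)$ under full feedback~\cite[Theorem~5]{HKS}.\footnote{To our recollection, an earlier version of~\cite{HKS} announced the ratio $1/2$ from the second round on under full feedback. We refer to the current version, which states high-probability guarantees.}

Baseline constraints also appear in conservative bandits~\cite{WSLS}, which allow a fixed fraction of the baseline's cumulative reward to be lost, and in high-confidence policy improvement~\cite{TTG}. Bhaskara et al.~\cite{BCKP} study domination of a benchmark in expectation for a one-shot selection problem. We borrow three devices from the bandit literature: the stack-of-rewards model~\cite{LS}, warm starts by replaying old data~\cite{BSTXY}, and the placement of exploratory rounds at random times~\cite{MSS}.

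\subsection{Hardness Results}

An exact guarantee must use some property of the baseline. The baseline in~\cite[Theorems~1 and~2]{HKS} always accepts the first value. Its coverage is zero, and it is optimal on one of the two hard instances. On that instance,~\eqref{eq:E} is equivalent to the almost-sure guarantee, which forces linear regret on the other.

Two further obstacles apply to every algorithm with a per-round competitive ratio. The first shows that the algorithm must use the known bound on the values.

\begin{proposition}\label{prop:scale}
Let $n=2$ and $p=\prwd$, and allow arbitrary finitely supported distributions on $[0,\infty)$. Even under full feedback, an algorithm that is $\alpha$-competitive on all instances in every round $t\ge2$ has regret at least $\alpha(T-1)$ on the deterministic instance $(1,0)$.
\end{proposition}

Hence no scale-invariant algorithm can meet both goals. The second obstacle shows that, under semi-bandit feedback, the ratio $1/2$ in the second round rules out any positive ratio in the first.

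\begin{proposition}\label{prop:first}
For $(\Dadv,\prwd)$ with $n\ge5$, suppose that an algorithm is $\alpha_1$-competitive in round $1$ and $\alpha_2$-competitive in round $2$ on all instances. Then $\alpha_2\le1/2-\alpha_1/4$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:hard}.

\subsection{Positive Results}

Let $\gss$ be the single-sample algorithm, with the first round as its sample.

\begin{theorem}[informal statement of Theorem~\ref{thm:main}]
Let $p\in\{\prwd,\pbest\}$. From any semi-bandit learner with regret bound $R(\cdot)$, we can construct a semi-bandit algorithm such that, on every instance and in every round $t\ge2$,
\[
\E[h_t(\fD)]\ \ge\ \max\Big\{\E[\gss(\fD)],\ \ \opton(\fD)-O\big(R(t)/t\big)\Big\}.
\]
Its regret is $O(R(T))$.
\end{theorem}

For the prophet inequality, a single algorithm satisfies both~\eqref{eq:E} and~\eqref{eq:P} (Theorem~\ref{thm:both}). Table~\ref{tab} compares these results with earlier ones. For a general baseline of coverage $r$, we show that~\eqref{eq:P} costs regret $\tilde\Theta(\min\{T,\sqrt{T/r}\})$ (Corollary~\ref{cor:coverage} and Theorem~\ref{thm:lower}).

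\begin{table}[ht]
\centering\small
\caption{Per-round ratios and regret. The order is fixed unless stated otherwise.}\label{tab}
\medskip
\begin{tabular}{@{}lllll@{}}
\toprule
Profit & Feedback & Ratio in round $t\ge2$ & Regret & Source\\
\midrule
$\prwd$ & full & $1/2-O(1/t)$ & $O(\sqrt T\log T)$ & \cite{HKS}\\
$\prwd$ & semi-bandit & none & $O(\sqrt T\log^2(nT))$ & \cite{Wang}\\
$\prwd$ & semi-bandit & $1/2$ & $O(\sqrt T\log^2(nT))$ & Corollary~\ref{cor:concrete}\\
\midrule
$\pbest$ & full & $1/4-O(t^{-n})$ & $O(\sqrt{nT\log T})$ & \cite{HKS}\\
$\pbest$, any known $\Pi$ & semi-bandit & none & $\tilde O(\sqrt{nT})$ & \cite{HKS2}\\
$\pbest$, any known $\Pi$ & semi-bandit & $1/4$ & $\tilde O(\sqrt{nT})$ & Corollary~\ref{cor:concrete}\\
\bottomrule
\end{tabular}
\end{table}

The proof matches two quadratic terms. A general switching rule moves from any baseline with positive coverage to any learner, and it loses at most $V^2/256$ against the baseline in each round. A markdown rule improves $\gss$ by at least $M^2/210$. Since $V\le M$, the gain pays for the loss.

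\section{Preliminaries}

\subsection{Threshold Algorithm}

As in~\cite{RWW}, ties are broken at random. Each value receives an independent uniform tag in $[0,1]$, and tagged values are compared in the lexicographic order $\prec$. For a tagged value $z$, let $v(z)$ be the value itself, and let $g_z$ be the policy that accepts the first tagged value above $z$.

Let $Z$ be the largest tagged value of a round, and let $Z_t$ be its copy in round $t$. Then $\gss=g_{Z_1}$.

\begin{theorem}[\cite{RWW,NV}]\label{thm:ss}
For every fixed order, and hence for every $\Pi$, we have $\E[\gss(\fD)]\ge M/2$ if $p=\prwd$, and $\E[\gss(\fD)]\ge1/4$ if $p=\pbest$.
\end{theorem}

Put $F(z)=\Pr[Z\prec z]$. This is the probability that $g_z$ accepts nothing, so the coverage of $g_z$ is at least $F(z)$. Because of the tags, $F(Z)$ is uniform on $[0,1]$. Moreover, $v(Z)=\varphi(F(Z))$ almost surely, where $\varphi$ is the quantile function of $\max_jY_j$. Define
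\begin{equation}\label{eq:mu}
\mu(z)=\E\big[v(Z)\Ind{Z\succ z}\big]=\int_{F(z)}^1\varphi(u)\,du .
\end{equation}

\begin{lemma}\label{lem:threshold}
If $p=\prwd$, then $F(z)\mu(z)\le g_z(\fD)\le\mu(z)$ for every $z$.
\end{lemma}

\begin{proof}
The policy earns nothing unless $Z\succ z$, and it never earns more than $v(Z)$. This gives the upper bound. Next, item $j$ is reached whenever all other items are below $z$. This event is independent of item $j$ and has probability at least $F(z)$. Hence $g_z(\fD)\ge F(z)\sum_j\E[Y_j\Ind{\text{item $j$ is above $z$}}]\ge F(z)\mu(z)$.
\end{proof}

\subsection{Learners and Replayed Samples}

\begin{definition}
A \emph{rate} is a function $R$ on the positive integers such that $R(1)\ge1$, $R(N)/\sqrt N$ is nondecreasing, and $R(N)/N$ is nonincreasing. Let $\cA$ be a semi-bandit algorithm, and let $\ell_s\ge0$ be $V$ minus the expected profit of its $s$th policy. We call $\cA$ a \emph{learner with rate $R$} if $\E[\sum_{s\le N}\ell_s]\le R(N)$ for all $N$ and all $\fD\in\DD$. We call it \emph{$(T,\delta)$-steady} if, for each $\fD\in\DD$, with probability at least $1-\delta$ we have $\ell_s\le R(s)/(2s)$ for all $s\le2T$.
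\end{definition}

Every rate satisfies $R(N)\ge\sqrt N$ and $R(2N)\le2R(N)$. By the doubling trick, an algorithm with regret $R(T)$ for a known horizon $T$ gives a learner with rate $O(R)$. We use the following results.

\begin{theorem}[Wang~{\cite[Theorem~3.1 and its proof]{Wang}}]\label{thm:wang}
For $(\Dadv,\prwd)$, there is a polynomial-time semi-bandit algorithm with regret $O(\sqrt T(1+\log(nT))^2)$. Given $\delta$, put $A=1+\log(nT/\delta)$. The algorithm runs in phases of $\Theta(A^4/\eps^2)$ rounds for $\eps=1/8,1/16,\dots$, and with probability at least $1-\delta$, the policy of every phase is $16\eps$-optimal. On that event, $\ell_s=O(A^2/\sqrt s)$ for all $s\le T$.
\end{theorem}

\begin{theorem}[\cite{HKS2}]\label{thm:hks}
For $\pbest$ and every known $\Pi$, there is a semi-bandit algorithm with regret $\tilde O(\sqrt{nT})$.
\end{theorem}

A complete round is a biased sample, because its values were all rejected up to the last step. Unbiased samples can instead be assembled item by item. Given a sequence of rounds, let $Y_{j,s}$ be the $s$th observed value of item $j$, counting observations in incomplete rounds too. The $s$th \emph{replayed sample} consists of $(Y_{1,s},\dots,Y_{n,s})$ and a fresh order drawn from $\Pi$.

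\begin{lemma}\label{lem:replay}
For any adaptive choice of policies, the rounds can be realized so that $(Y_{j,s})_{j\in[n],s\ge1}$ is an array of independent variables with $Y_{j,s}\sim D_j$, independent of all earlier events. The replayed samples are then i.i.d.\ from $\fD$. The first $N$ of them are known once $N$ complete rounds have occurred.
\end{lemma}

\begin{proof}
Draw the array in advance, and answer the $s$th inspection of item $j$ with $Y_{j,s}$. In both this process and the original one, the value of the inspected item $j$ has law $D_j$ given everything observed so far. The two processes therefore have the same law. Each complete round reveals one new entry for every item.
\end{proof}

The \emph{time} at which these samples become known does depend on their values. The switching rule is designed to deal with this dependence.

\subsection{Concentration Bound}

We need a tail bound that vanishes with the variance. It is proved in Appendix~\ref{app:tail}.

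\begin{lemma}\label{lem:tail}
Let $(W_s)_{s=0}^N$ be a martingale with $W_0=0$, increments at most $2$, and conditional variances at most $2V$. For any $c_1,\dots,c_k>0$,
\[
\Pr\Big[W_N\ge\sum_{j=1}^k(c_j+2)\Big]\le\prod_{j=1}^k\frac{2VN}{c_j^2}.
\]
\end{lemma}

We also use two Chernoff bounds for a binomial variable $B$:
\begin{equation}\label{eq:chernoff}
\Pr[B\ge N]\le e^{-N/6}\ \text{ if }\E B\le N/2,\qquad
\Pr[B<N]\le e^{-N/4}\ \text{ if }\E B\ge2N.
\end{equation}

\section{General Result}

We first give the switching rule, which applies to every profit function. We then show how to pay for its loss, and finally combine the two parts.

\subsection{Switching rule}

The algorithm $\Switch(g,\cA,k)$ takes a fixed policy $g$, a learner $\cA$ with rate $R$, and an integer $k\ge2$. It needs neither the horizon nor the coverage of $g$. It uses two independent copies $\cA_1$ and $\cA_2$ of the learner. The numbers $N=100k\cdot2^j$ for $j=0,1,\dots$ are called \emph{levels}.

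\begin{description}[leftmargin=1.5em]
\item[Stage 1 (test).] Play $g$. Let $L_N$ be the time of the $N$th complete round. At time $L_N$, for each level $N$, simulate $\cA_1$ and $g$ up to the $N$th replayed sample of this stage. Let $a_s$ and $b_s$ be their respective profits on the $s$th sample. The level \emph{passes} if
\begin{equation}\label{eq:test}
\sum_{s=1}^N(a_s-b_s)\ \ge\ 5R(2N)+6k\sqrt N .
\end{equation}
The stage ends at the first level $N^*$ that passes.

\item[Stage 2 (train).] Play $g$ for $4L_{N^*}$ rounds. A \emph{shortage} occurs if fewer than $N^*$ of them are complete. Then play $N^*$ more rounds, using scans if there is a shortage and $g$ otherwise. Finally, simulate $\cA_2$ on the first $N^*$ replayed samples of this stage.

\item[Stage 3 (learn).] For $m=N^*,2N^*,4N^*,\dots$, run an epoch of $2m$ rounds as follows. Draw $J$ uniformly from $\{0,\dots,m\}$. In rounds $J+1,\dots,J+m$ of the epoch, let $\cA_2$ play its steps $m+1,\dots,2m$. In the other rounds, play the uniform mixture of the first $m$ policies of $\cA_2$ and discard the feedback.
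\end{description}

Stage~2 has the same length whether or not a shortage occurs. Hence the schedule of epochs is independent of the data given to $\cA_2$. The random shift $J$ then turns the cumulative guarantee of the learner into a guarantee for each round.

\begin{theorem}\label{thm:switch}
Let $p$ be any profit function with values in $[0,1]$, let $\fD\in\DD$, and let $r$ be the coverage of $g$. The policies $h_t$ of $\Switch(g,\cA,k)$ satisfy the following, where $C$ is a universal constant.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every $t\ge1$, $\ \E[h_t(\fD)]\ge g(\fD)-2\cdot8^{-k}V^2$.
\item For every $t\ge1$, $\ V-\E[h_t(\fD)]\le C\,\dfrac{R(t)+k\sqrt t}{t\sqrt r}$.
\item If $\cA$ is $(T,\delta)$-steady, then with probability at least $1-\delta-8^{-k}(1+\log_2T)$, we have $h_t(\fD)\ge g(\fD)$ for all $t\le T$.
\end{enumerate}
The claims about round $t$ use the regret bound of $\cA$ only for $N\le2t$.
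\end{theorem}

The proof is in Appendix~\ref{app:switch}. The loss in~(a) is quadratic because profits in $[0,1]$ with mean at most $V$ have variance at most $V$. When $V$ is small, the test rarely passes at all.

\subsection{Markdown rule}

Let $p=\prwd$, and fix $\lambda\in(0,1]$. The following rule determines a threshold $\theta$ from the first five rounds.

\begin{quote}
Scan in round $1$, and play $\gss=g_{Z_1}$ in rounds $2,\dots,5$. If nothing is accepted in these four rounds, then with probability $\lambda\,v(Z_1)$ let $\theta$ be the largest tagged value seen in them. In all other cases, let $\theta=Z_1$.
\end{quote}

The rule can be run under semi-bandit feedback, since a round with no acceptance is complete. A probability proportional to the price makes sense only when the scale is known, in agreement with Proposition~\ref{prop:scale}.

\begin{lemma}\label{lem:markdown}
On every instance,
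\[
\E[g_\theta(\fD)]\ \ge\ \E[\gss(\fD)]+\frac{\lambda M^2}{210}
\qquad\text{and}\qquad \E\big[F(\theta)^{-1/2}\big]\le4 .
\]
\end{lemma}

\begin{proof}
Let $Z'$ be the largest of $Z_2,\dots,Z_5$, whether or not it is observed. It is independent of $Z_1$, and nothing is accepted exactly when $Z'\prec Z_1$. Hence the gain over $\gss$ is $\lambda\Gamma$, where
\[
\Gamma=\E\Big[v(Z_1)\Ind{Z_1\succ Z'}\big(g_{Z'}(\fD)-g_{Z_1}(\fD)\big)\Big].
\]
Condition on $Z'=z$. By Lemma~\ref{lem:threshold}, the positive term equals $\mu(z)g_z(\fD)\ge F(z)\mu(z)^2$. For the negative term, let $Z$ be an independent copy of $Z_1$. The same lemma and the symmetry between $Z$ and $Z_1$ give
\[
\E\big[v(Z_1)\Ind{Z_1\succ z}\,g_{Z_1}(\fD)\big]
\le\E\big[v(Z_1)v(Z)\Ind{Z\succ Z_1\succ z}\big]=\tfrac12\mu(z)^2 .
\]
Therefore $\Gamma\ge\E[\mu(Z')^2(F(Z')-\frac12)]$.

The variable $F(Z')$ is the maximum of four uniform variables, so it has density $4u^3$. Put $\psi(u)=\frac1{1-u}\int_u^1\varphi$. This function is nondecreasing, and $\psi(0)=M$. In particular, $\psi(u)^2(u-\frac12)\ge\psi(\frac12)^2(u-\frac12)$ on both sides of $u=\frac12$. By~\eqref{eq:mu},
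\begin{align*}
\Gamma&\ge\int_0^14u^3(1-u)^2\,\psi(u)^2\big(u-\tfrac12\big)\,du\\
&\ge\psi(\tfrac12)^2\int_0^14u^3(1-u)^2\big(u-\tfrac12\big)\,du
=4\psi(\tfrac12)^2\Big(\frac1{105}-\frac1{120}\Big)\ge\frac{M^2}{210}.
\end{align*}
Finally, $\theta\in\{Z_1,Z'\}$, and so $\E[F(\theta)^{-1/2}]\le\int_0^1(1+4u^3)u^{-1/2}\,du=22/7$.
\end{proof}

The order $M^2$ is the best possible. For $X_1\equiv\eps$ and $X_2\sim\Ber(\eps)$, we have $V=\eps$ and $M=2\eps-\eps^2$, so no policy exceeds $M/2$ by more than $\eps^2/2$.

For the best-choice problem, the optimum exceeds the baseline by a constant. A short period of training then suffices, as we show in Appendix~\ref{app:best}.

\begin{lemma}\label{lem:best}
Let $p=\pbest$, and let $\cA$ be a learner with rate $R$. Suppose that $R(N)\le N/128$. After scanning in round $1$ and playing $\gss$ for $128N$ rounds, we can compute a policy $g'$ with coverage at least $F(Z_1)/2$ such that $\E[g'(\fD)]\ge\E[\gss(\fD)]+1/128$.
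\end{lemma}

\subsection{Regret bound}

We now run $\Switch$ with the improved policy as its baseline. The proofs for this subsection are in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $p\in\{\prwd,\pbest\}$, and suppose that $(\DD,p)$ has a learner with rate $R$. Then there is a semi-bandit algorithm, which does not need to know $T$, such that for all $\fD\in\DD$ and all $t\ge2$,
\[
\E[h_t(\fD)]\ \ge\ \max\Big\{\E[\gss(\fD)],\ \ V-C'\,\frac{R(t)}{t}\Big\},
\]
where $C'$ is a universal constant. Its regret is $O(R(T))$ for every $T$.
\end{theorem}

Theorems~\ref{thm:ss}, \ref{thm:wang}, and~\ref{thm:hks} give the following consequences.

\begin{corollary}\label{cor:concrete}
Under semi-bandit feedback:
\begin{enumerate}[label=\textup{(\roman*)}]
\item For $(\Dadv,\prwd)$, a polynomial-time algorithm is $1/2$-competitive in every round $t\ge2$ and has regret $O(\sqrt T\log^2(nT))$.
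\item For $\pbest$ and any known $\Pi$, an algorithm is $1/4$-competitive in every round $t\ge2$ and has regret $\tilde O(\sqrt{nT})$.
\end{enumerate}
\end{corollary}

If the markdown is made rare, the high-probability guarantee holds as well.

\begin{theorem}\label{thm:both}
For $(\Dadv,\prwd)$ and a given horizon $T\ge2$, there is a polynomial-time semi-bandit algorithm with the following properties:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\E[h_t(\fD)]\ge\E[\gss(\fD)]\ge M/2$ for all $2\le t\le T$;
\item with probability at least $1-2/T$, we have $h_t(\fD)\ge\gss(\fD)$ for all $2\le t\le T$;
\item the regret is $O(\sqrt T\log^2(nT))$.
\end{enumerate}
\end{theorem}

Without any markdown, the switching rule gives~\eqref{eq:P} for arbitrary fixed baselines.

\begin{corollary}\label{cor:coverage}
For $(\Dadv,\prwd)$, a horizon $T\ge2$, and any policy $g$, there is a semi-bandit algorithm such that, with probability at least $1-2/T$, we have $h_t(\fD)\ge g(\fD)$ for all $t\le T$. Its regret is $O(\sqrt{T/r}\,\log^2(nT))$, where $r$ is the unknown coverage of $g$ on $\fD$.
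\end{corollary}

These results concern baselines that are fixed after the first rounds. We do not treat baselines that are retrained on $t-1$ full samples in round $t$, which~\cite{HKS} allows under full feedback.

\section{Lower Bound}

The regret in Corollary~\ref{cor:concrete}(i) is optimal up to logarithmic factors, because $\Omega(\sqrt T)$ is necessary even without a per-round constraint~\cite{GKSW,HKS}. The next theorem shows that the dependence on the coverage in Corollary~\ref{cor:coverage} is also optimal. It is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $n=2$, $p=\prwd$, $r\in[0,1/4]$, and $c\ge1$. There is a policy $g$ with coverage $r$ for which the following holds. Suppose that a semi-bandit algorithm satisfies $\Pr[h_t(\fD)\ge g(\fD)]\ge1-c/t$ for all $\fD\in\Dadv$ and all $t\le T$. If $T\ge4c(1+\ln T)$, then its regret on some instance is at least
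\[
\frac{T}{56\sqrt{rT+c(1+\ln T)}} .
\]
The same bound holds if the algorithm satisfies~\eqref{eq:E} instead.
\end{theorem}

For $r=0$, this strengthens the bound $\Omega(T/\log T)$ of~\cite[Theorem~1]{HKS} to $\Omega(T/\sqrt{\log T})$.

\appendix

\section{Proofs of the Hardness Results}\label{app:hard}

\subsection{Proof of Proposition~\ref{prop:scale}}

Fix $t\ge2$. Let $q$ be the probability that the algorithm rejects $X_1$ in round $t$ on the instance $(1,0)$. Its regret in that round is $q$.

Now keep $X_1\equiv1$, and let $X_2$ be $\eps^{-2}$ with probability $\eps$ and $0$ otherwise. With probability at least $1-t\eps$, the history before round $t$ is the same as before. The expected profit in round $t$ is thus at most $1+(q+t\eps)/\eps$, whereas $M\ge1/\eps$. Hence $\alpha\le q+(t+1)\eps$. Letting $\eps\to0$ gives $q\ge\alpha$. \qed

\subsection{Proof of Proposition~\ref{prop:first}}

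Consider the following instances, padded with zeros if $n>5$:
\[
\fD_0=(\eps^4,0,0,0,0),\quad
\fD_1=(\eps^4,\eps^3,\eps^2\,\Ber(\eps),0,0),\quad
\fD_2=(\eps^4,\eps^3,\eps^2,\eps,\Ber(\eps)).
\]
We have $V=\eps^3$ for $\fD_1$ and $V=\eps$ for $\fD_2$. In both cases, $M=(2-\eps)V$.

Let $a$ be the probability that the algorithm accepts the first value $\eps^4$ in round $1$. The instance $\fD_0$ shows that $a\ge\alpha_1$. Given this acceptance, the feedback is the same on all three instances, so round $2$ uses the same randomized policy $f$. Let $s$ be the probability that $f$ stops within three steps on the prefix $(\eps^4,\eps^3,\eps^2)$. Then
\[
f(\fD_1)\le(\eps+s)\,\eps^3\qquad\text{and}\qquad f(\fD_2)\le(\eps+1-s)\,\eps .
\]
On one of these two instances, $f$ earns at most $(\frac12+\eps)V$. It follows that
\[
(2-\eps)\alpha_2\le1-a+a(\tfrac12+\eps)\le1-\alpha_1/2+\eps .
\]
Letting $\eps\to0$ proves the claim. \qed

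\section{Proof of Lemma~\ref{lem:tail}}\label{app:tail}

Put $\sigma_0=0$. Let $\sigma_j$ be the first $s\in(\sigma_{j-1},N]$ with $W_s-W_{\sigma_{j-1}}\ge c_j$, or $\infty$ if there is none. If $\sigma_j\le N$, then $W_{\sigma_j}-W_{\sigma_{j-1}}\le c_j+2$. By induction on $j$, the event in the lemma therefore implies $\sigma_k\le N$. Given the past at time $\sigma_{j-1}\le N$, Kolmogorov's maximal inequality bounds the probability of $\sigma_j\le N$ by $2VN/c_j^2$. Multiplying these bounds proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:switch}}\label{app:switch}

If $r=0$, the algorithm plays $g$ forever and there is nothing to prove. Assume $r>0$, and put
\[
\Delta=V-g(\fD)\ge0,\qquad \eta_N=\frac{R(2N)}N,\qquad \tilde R(N)=R(N)+k\sqrt N .
\]
The sequence $\eta_N$ is nonincreasing. We call a level $N$ \emph{premature} if $\Delta<\eta_N$.

Let $\cH$ be the randomness of an infinite run of Stage~1, continued as if no test had ended it. This defines $L_N$ and the event $\cP_N$ that~\eqref{eq:test} holds, for every level $N$. It also determines $N^*$, which may be infinite, and the stage and epoch of every round. The later stages use randomness independent of $\cH$.

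Likewise, regard the first part of Stage~2 as the beginning of an infinite sequence of rounds played with $g$. Let $\cS_N$ be the event that fewer than $N$ of its first $4L_N$ rounds are complete. A shortage occurs exactly when $N^*=N$ and $\cS_N$ holds for some level $N$.

\subsection{The three stages}

\begin{claim}\label{cl:test}
For every level $N$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item if $N$ is premature, then $\Pr[\cP_N]\le(V/8)^k\,N/R(2N)^2$;
\item $\Pr[\cP_N]\le N^2V^2/2$;
\item $\Delta\cdot\Pr[\neg\cP_N]\le11\tilde R(N)/N$.
\end{enumerate}
\end{claim}

\begin{proof}
By Lemma~\ref{lem:replay}, the replayed samples are i.i.d. Let $\ell_s$ be the suboptimality of the $s$th policy of $\cA_1$. Given the simulation before sample $s$, the profits $a_s,b_s\in[0,1]$ have means $V-\ell_s$ and $V-\Delta$. Hence
\begin{equation}\label{eq:decomp}
\sum_{s\le N}(a_s-b_s)=N\Delta-\sum_{s\le N}\ell_s+W_N,
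\end{equation}
where $W$ is a martingale with increments at most $2$. Since $(a_s-b_s)^2\le a_s+b_s$, its conditional variances are at most $2V$.

(i) If $N$ is premature, then $N\Delta<R(2N)$. So $\cP_N$ implies $W_N\ge4R(2N)+6k\sqrt N$. Apply Lemma~\ref{lem:tail} with $c_1=4R(2N)$ and $c_2=\dots=c_k=4\sqrt N$.

(ii) On $\cP_N$, the sum $S=\sum_{s\le N}a_s$ is at least $2$. Then $\sum_{s<s'}a_sa_{s'}\ge(S^2-S)/2\ge1$. Each product has expectation at most $V^2$, so Markov's inequality applies.

(iii) By~\eqref{eq:test} and~\eqref{eq:decomp},
\[
N\Delta\cdot\Ind{\neg\cP_N}\le5R(2N)+6k\sqrt N+\sum_{s\le N}\ell_s+|W_N| .
\]
The right side has expectation at most $11R(N)+6k\sqrt N+\sqrt{2N}\le11\tilde R(N)$.
\end{proof}

\begin{claim}\label{cl:short}
For every level $N$, we have $\Pr[\cS_N]\le2e^{-N/6}$. A shortage occurs with probability at most $8^{-k}V$.
\end{claim}

\begin{proof}
Rounds played with $g$ are complete independently with probability $r$. By~\eqref{eq:chernoff}, we have $\Pr[L_N\le N/(2r)]\le e^{-N/6}$. If $L_N>N/(2r)$, then given $\cH$, the number of complete rounds among $4L_N$ is binomial with mean at least $2N$. In that case, $\cS_N$ has probability at most $e^{-N/4}$. This proves the first bound.

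By the Cauchy--Schwarz inequality and Claim~\ref{cl:test}(ii),
\[
\Pr[\cP_N\cap\cS_N]\le\sqrt{\Pr[\cP_N]\,\Pr[\cS_N]}\le VNe^{-N/12}\le Ve^{-N/24},
\]
where the last step uses $N\ge200$. The sum over all levels is at most $2Ve^{-4k}\le8^{-k}V$.
\end{proof}

\begin{claim}\label{cl:epoch}
If round $t$ lies in the epoch with parameter $m$, then $\E[V-h_t(\fD)\mid\cH]\le\eta_m$.
\end{claim}

\begin{proof}
Condition on $\cH$. Stage~2 always contains at least $N^*$ complete rounds, so its first $N^*$ replayed samples are always available. By Lemma~\ref{lem:replay}, they are i.i.d.\ from $\fD$. The later inputs of $\cA_2$ are fresh rounds. Thus the run of $\cA_2$ has its usual law, even given all the shifts $J$. Let $e_s$ be the expected suboptimality of its $s$th policy.

For each $s\in(m,2m]$, round $t$ executes step $s$ for at most one value of $J$. If it executes none of these steps, it plays the uniform mixture of the first $m$ policies. Its expected suboptimality is therefore at most
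\[
\frac1m\sum_{s\le m}e_s+\frac1{m+1}\sum_{m<s\le2m}e_s\le\frac{R(2m)}m .\qedhere
\]
\end{proof}

At least $m$ rounds precede the epoch with parameter $m$. Hence Claim~\ref{cl:epoch} uses the regret bound only up to $2t$.

\subsection{Proof of part (a)}

In Stages~1 and~2, we have $h_t=g$ unless a shortage occurs, and then the loss against $g$ is at most $V$. In Stage~3, Claim~\ref{cl:epoch} gives
\[
\E[h_t(\fD)\mid\cH]\ge V-\eta_{N^*}\ge g(\fD)-\eta_{N^*}\Ind{N^*\text{ is premature}} .
\]
By Claims~\ref{cl:test}(i) and~\ref{cl:short},
\[
g(\fD)-\E[h_t(\fD)]\le8^{-k}V^2+\sum_{N\text{ premature}}\eta_N\Pr[\cP_N]
\le8^{-k}V^2+(V/8)^k\sum_{\text{levels }N}\frac1{R(2N)} .
\]
The last sum is at most $\sum_{j\ge0}(400\cdot2^j)^{-1/2}<1$. Since $V^k\le V^2$, part~(a) follows.

\subsection{Proof of part (b)}

If $rt<4000k$, then $k/\sqrt{rt}\ge1/64$, and the bound is trivial for $C\ge64$. Otherwise, let $N$ be the largest level with $N\le rt/40$. Then $N>rt/80$. At least $t/20$ rounds have an index below $t/10$, so~\eqref{eq:chernoff} gives $\Pr[L_N\ge t/10]\le e^{-N/4}$.

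Suppose that $L_N<t/10$. This event is determined by $\cH$. Stages~1 and~2 together last $5L_{N^*}+N^*\le6L_{N^*}$ rounds, and there are two cases.
\begin{itemize}
\item Round $t$ lies in Stage~1 or~2. Then $N^*>N$, so $\cP_N$ fails. The suboptimality in round $t$ is $\Delta$, unless $\cS_{N'}$ holds for some level $N'>N$.
\item Round $t$ lies in the epoch with parameter $m$. Then $t\le6L_{N^*}+4m\le10L_m$, so $m>N$. By Claim~\ref{cl:epoch}, the expected suboptimality given $\cH$ is at most $\eta_N$.
\end{itemize}
Together with Claims~\ref{cl:test}(iii) and~\ref{cl:short}, this gives
\[
V-\E[h_t(\fD)]\le e^{-N/4}+\frac{11\tilde R(N)}N+\sum_{\text{levels }N'>N}2e^{-N'/6}+\eta_N=O\Big(\frac{\tilde R(N)}N\Big).
\]
Finally, $\tilde R(N)/\sqrt N\le\tilde R(t)/\sqrt t$ and $1/\sqrt N\le\sqrt{80/(rt)}$. Part~(b) follows.

\subsection{Proof of part (c)}

At most $\log_2T$ levels can be tested within $T$ rounds. By Claim~\ref{cl:test}(i), each premature level passes with probability at most $8^{-k}$. A shortage has probability at most $8^{-k}$. The steadiness bound for $\cA_2$ fails with probability at most $\delta$, since $\cA_2$ has its usual law given $\cH$.

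Suppose that none of these events occurs. Then $h_t=g$ in Stages~1 and~2. In the epoch with parameter $m$, a step $s>m$ of $\cA_2$ has suboptimality at most $R(s)/(2s)\le R(m)/m$. The mixture has suboptimality at most
\[
\frac1m\sum_{s\le m}\frac{R(s)}{2s}\le\frac{R(m)}{m^{3/2}}\sum_{s\le m}\frac1{2\sqrt s}\le\frac{R(m)}m .
\]
Since $R(m)/m\le\eta_m\le\eta_{N^*}\le\Delta$, we have $h_t(\fD)\ge g(\fD)$ in both cases. \qed

\section{Proof of Lemma~\ref{lem:best}}\label{app:best}

A policy that accepts nothing earns nothing, so $\gss(\fD)\le\min\{V,1-F(Z_1)\}$. As $F(Z_1)$ is uniform, $\E[\gss(\fD)]\le V-V^2/2$. Theorem~\ref{thm:ss} gives $V\ge1/4$, and hence
\[
V-\E[\gss(\fD)]\ge1/32 .
\]

Consider the array of Lemma~\ref{lem:replay} for the $128N$ rounds played with $\gss$. Let $f$ be the uniform mixture of the $N$ policies that $\cA$ uses on the first $N$ replayed samples. This policy is defined whether or not those samples are revealed, and $\E[f(\fD)]\ge V-1/128$.

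Let $\mathcal G$ be the event that nothing is accepted in at least $N$ of these rounds. By exchangeability of $Z_1,\dots,Z_{128N+1}$, the number of rounds with no acceptance is uniform on $\{0,\dots,128N\}$. Thus $\Pr[\neg\mathcal G]\le1/128$.

On $\mathcal G$, we can compute $f$, and we let $g'$ be the equal mixture of $f$ and $\gss$. Otherwise, we let $g'=\gss$. The coverage of $g'$ is at least $F(Z_1)/2$. Moreover,
\[
\E[g'(\fD)-\gss(\fD)]\ge\tfrac12\big(\E[f(\fD)-\gss(\fD)]-\Pr[\neg\mathcal G]\big)
\ge\tfrac12\Big(\frac1{32}-\frac2{128}\Big)=\frac1{128}.
\]
This proves the lemma. \qed

\section{Proofs of the Regret Bounds}\label{app:main}

For every rate $R$, we have $R(t)/t\le R(T)/\sqrt{tT}$ for $t\le T$. Therefore
\begin{equation}\label{eq:sum}
\sum_{t\le T}R(t)/t\le2R(T).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

The algorithm begins with $w$ preparatory rounds, which produce a policy $g$.
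\begin{itemize}
\item For $\prwd$, use the markdown rule with $\lambda=1$. Then $w=5$ and $g=g_\theta$.
\item For $\pbest$, use Lemma~\ref{lem:best} with the least $N$ such that $R(N)\le N/128$. Then $w=128N+1$ and $g=g'$. If no such $N$ exists, play $\gss$ in all rounds $t\ge2$; the theorem then holds with $C'=128$.
\end{itemize}
From round $w+1$ on, run $\Switch(g,\cA,3)$.

In rounds $2,\dots,w$, the algorithm plays $\gss$. For $t>w$, apply Theorem~\ref{thm:switch}(a) conditionally on the first $w$ rounds. This gives
\[
\E[h_t(\fD)]\ge\E[g(\fD)]-V^2/256\ge\E[\gss(\fD)],
\]
where the last step uses Lemma~\ref{lem:markdown} or Lemma~\ref{lem:best}, together with $V\le M\le1$.

In both cases, the coverage $r$ of $g$ satisfies $\E[r^{-1/2}]\le4$. For $t\ge2w$, Theorem~\ref{thm:switch}(b) and the bound $R(s)\ge\sqrt s$ give
\[
V-\E[h_t(\fD)]\le16C\,\frac{R(t-w)}{t-w}\le32C\,\frac{R(t)}t .
\]
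For $t<2w$, it suffices to bound $R(t)/t\ge R(2w)/(2w)$ below by a universal constant. This is immediate for $w=5$. For $\pbest$, we have $N\ge2$, and the minimality of $N$ gives $R(2w)\ge R(N-1)>(N-1)/128=\Omega(w)$.

The regret bound now follows from~\eqref{eq:sum}. \qed

\subsection{Proofs of Theorem~\ref{thm:both} and Corollary~\ref{cor:coverage}}

Let $\cA$ be the algorithm of Theorem~\ref{thm:wang} with horizon $2T$ and $\delta=T^{-2}$, continued arbitrarily after step $2T$. Put $R(N)=c_0\sqrt N\log^2(nT)$ for a sufficiently large constant $c_0$. Then $\cA$ is $(T,\delta)$-steady. Its expected regret after $N\le2T$ steps is $O(\sqrt N\log^2(nT))+\delta N\le R(N)$. Let $k=\lceil\log_8(420T^2)\rceil$.

Run $\Switch(g,\cA,k)$ with a policy $g$ of coverage $r$. By Theorem~\ref{thm:switch}(c), it satisfies $h_t(\fD)\ge g(\fD)$ for all $t\le T$, except with probability
\[
\frac1{T^2}+\frac{1+\log_2T}{420T^2}\le\frac1T .
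\]
By Theorem~\ref{thm:switch}(b) and~\eqref{eq:sum}, its regret is $O(\sqrt{T/r}\,\log^2(nT))$. This proves Corollary~\ref{cor:coverage}.

For Theorem~\ref{thm:both}, first apply the markdown rule with $\lambda=1/T$, and then run the above algorithm with $g=g_\theta$. Since $2\cdot8^{-k}\le\lambda/210$, property~(i) follows from Lemma~\ref{lem:markdown} and Theorems~\ref{thm:switch}(a) and~\ref{thm:ss}. We have $g_\theta=\gss$ except with probability $1/T$, which gives~(ii). Property~(iii) follows from $\E[r^{-1/2}]\le4$. The algorithm only simulates threshold policies and two copies of $\cA$, so it runs in polynomial time. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We adapt the two-instance argument of~\cite[Theorem~1]{HKS}. Put $Q=rT+c(1+\ln T)$, so that $1\le Q\le T/2$, and let $\eps=1/(14\sqrt Q)$. In the instance $\fD_\pm$, let $X_1\equiv1/2$ and $X_2\sim\Ber(1/2\pm\eps)$. The policy $g$ accepts $X_2$ with probability $r$ and $X_1$ otherwise.

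Let $q_t$ be the probability that $h_t$ rejects $X_1$, given the past. We have $h_t(\fD_-)\le1/2-\eps q_t$ and $g(\fD_-)=1/2-\eps r$. Either guarantee thus implies $\E_-[q_t]\le r+c/t$. Let $N_2$ be the number of rounds in which $X_2$ is observed. Summing over $t$ gives $\E_-[N_2]\le Q$.

Each observation of $X_2$ contributes Kullback--Leibler divergence at most $4\eps^2/(1/4-\eps^2)\le22\eps^2$. By the chain rule and Pinsker's inequality, the laws of the two histories have total variation distance at most $\eps\sqrt{11Q}\le1/4$. Hence $\E_+[N_2]\le Q+T/4\le3T/4$.

On $\fD_+$, each acceptance of $X_1$ costs $\eps$. The regret is therefore at least $\eps T/4=T/(56\sqrt Q)$. \qed

\end{document}
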